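\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp complexity thresholds for network manipulation with discrete choice agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an equilibrium of the network manipulation model of Müller and Shikhman can be computed efficiently. Their guarantee requires $\lambda\,\kappa(M)^{2t}<1$, where $\lambda$ measures how strongly agents and organizations react to each other, $\kappa(M)$ is the condition number of the network, and $t$ is the horizon. We prove that for general smooth discrete choice models the boundary of tractability is $\lambda=8/3$. Below it, an equilibrium can be computed on every network in time polynomial in the input size and the number of required digits. Above it, the problem is CLS-complete. The boundary moves to $3$ for logit agents and to $4$ for two organizations. Uniqueness is lost earlier, at $\lambda=2$. Between the two thresholds, minimizing the potential and recognizing multiple equilibria are NP-hard, and alternating minimization can be exponentially slow, yet a new deflated scheme finds an equilibrium in polynomial time.
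\end{abstract}

\section{Introduction}

Whoever wants to shape the spread of information in a network often has to hire an intermediary. Müller and Shikhman \cite{MS} model the resulting market. In it, $N$ agents choose among $K$ organizations according to a random utility model. Each organization then seeds the network so as to serve its clients and its own payoff. These two responses form an alternating minimization of a potential function, as in Nesterov's electoral model of soft clustering \cite{Nes}. The strength of the feedback is measured by the \emph{coupling index}
\[
\lambda=\frac{N}{\sigma\beta},
\]
where $\beta$ quantifies the randomness of the agents' choices and $\sigma$ the reluctance of the organizations to move. The analysis in \cite{MS} applies if $\lambda\,\kappa(M)^{2t}<1$, where $M$ is the transition matrix and $t$ the number of interaction periods.

Both \cite{MS} and \cite{Nes} obtain efficiency by making the potential convex and the update a contraction. This leaves open whether a more responsive market can be brought to equilibrium efficiently, by the natural dynamics or by any other method. We show that there are three regimes. Put $\lambda^*=8/3$ for the class of all smooth discrete choice models, $\lambda^*=3$ for multinomial and nested logit, and $\lambda^*=4$ for two organizations.
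\begin{itemize}
\item[] {\bf Weak coupling, $\lambda<2$.} The equilibrium is unique, and the algorithm of \cite{MS} converges linearly on every network.
\item[] {\bf Intermediate coupling, $2<\lambda<\lambda^*$.} It is NP-hard to minimize the potential or to decide whether there are several equilibria. The algorithm of \cite{MS} may need exponential time. Nevertheless, an equilibrium can be computed in polynomial time.
\item[] {\bf Strong coupling, $\lambda>\lambda^*$.} Computing any equilibrium is complete for the class CLS of continuous local search problems \cite{DP,FGHS1}. Two agents and at most three organizations with quadratic payoffs suffice.
\end{itemize}
The precise statement is Theorem \ref{thm:main}. We do not settle the critical case $\lambda=\lambda^*$.

CLS-completeness is known for stationary points of smooth functions on a square \cite{FGHS1}, for quadratic programs \cite{FGHS2}, and for network coordination games \cite{APY}. Global quadratic minimization is NP-hard even with one negative eigenvalue \cite{PV}. These results do not locate a threshold in the present model. The constant $2$ comes from a familiar bound on the derivative of choice probabilities; see \cite{Wang} for sharp uniqueness conditions in logit systems. Our main contribution is the second threshold $\lambda^*$. We are not aware of an earlier polynomial-time guarantee for the models of \cite{MS,Nes} that reaches beyond uniqueness.

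Three facts drive the algorithm. First, the Hessian of a surplus function is a graph Laplacian, and we prove that its two largest eigenvalues sum to at most three times the maximum cut. Consequently, for $\lambda<8/3$ the market has at most one unstable direction at each state. Second, this direction can be removed on a neighborhood of fixed size, even though distances and payoffs are nonsmooth. Third, the number of neighborhoods needed to cover all best responses depends neither on the network nor on the number of agents. A descent process must therefore return to one of them, and the return traps an equilibrium on an interval. Treating unstable modes separately goes back to \cite{SK}, trapping by function values is used in \cite{Vav,BM}, and our covering argument is in the spirit of core-sets \cite{BHI}. For the lower bounds we adapt the circuit simulation of \cite{FGHS2} and place it inside a market whose index is arbitrarily close to the threshold.

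{\bf Notation.} We write $\Delta_n$ for the standard simplex, $e_j$ for coordinate vectors, and $e$ for the vector of ones. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices of states. For a symmetric operator $H$ we put $H[x]=\la Hx,x\ra$ and denote its two largest eigenvalues by $\nu_1(H)\ge\nu_2(H)$. We abbreviate $\frac1N\sum_{i=1}^N$ by $\avg_i$. A function is $\sigma$-strongly convex if it remains convex after subtracting $\frac\sigma2\|\cdot\|^2$; for the norm $\|\cdot\|_1$ we use the usual definition from \cite{MS}. The symbol $\poly$ stands for a polynomial in the input length.

\section{Manipulation Model}

We recall the model of \cite{MS}, using network states as variables.

\subsection{Interaction network}

Let $M$ be a column stochastic $(n\times n)$-matrix. A starting distribution $x_k\in\Delta_n$ chosen by organization $k$ produces the state $y_k=M^tx_k$. Thus, the organizations choose
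\[
Y=(y_1,\ldots,y_K)\in Q^K,\qquad Q=M^t\Delta_n,\qquad K\ge2.
\]
The network is called \emph{regular} if $M$ is invertible. Our upper bounds do not need regularity.

\subsection{Agents}

Agent $i$ aspires to a state $v_i\in\Delta_n$ and observes the distances
\[
g_i(Y)=\left(\|y_1-v_i\|,\ldots,\|y_K-v_i\|\right)^T .
\]
The map $g_i$ is $1$-Lipschitz. The agent's random errors $\epsilon_i$ have a density and finite mean. They define the surplus function and the choice probabilities
\[
E_i(u)=\mathbb{E}\max_k\left(u^{(k)}+\epsilon_i^{(k)}\right),\qquad p_i(Y)=\nabla E_i(-g_i(Y)).
\]
We collect the probabilities in the choice matrix $P(Y)\in\Delta_K^N$.

\begin{ass}\label{ass:agents}
Each conjugate $E_i^*$ is $\beta$-strongly convex on $\Delta_K$ with respect to $\|\cdot\|_1$. Equivalently, $\|\nabla E_i(u)-\nabla E_i(u')\|_1\le\|u-u'\|_\infty/\beta$.
\end{ass}

This holds for all models considered in \cite{MS}; see \cite{MNS}. For multinomial logit, $\beta$ is the scale parameter. For nested logit, we take the smallest nest parameter. The \emph{normalized} surplus $\bar E_i(u)=E_i(\beta u)/\beta$ satisfies Assumption \ref{ass:agents} with $\beta=1$.

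We call the agents' models \emph{smooth} if the Hessians $\nabla^2\bar E_i$ are $L$-Lipschitz in the operator norm for some $L\ge1$. This is an additional requirement compared with \cite{MS}. It holds for multinomial logit, nested logit, finite mixtures of these, and nondegenerate probit. For smooth models we set
\begin{equation}\label{eq:chi}
\chi=\sup_{i,u}\ \tfrac12(\nu_1+\nu_2)\left(\nabla^2\bar E_i(u)\right).
\end{equation}

\subsection{Organizations}

Organization $k$ has a continuous payoff $\pi_k$ with weight $1/\eta_k$. Put $f_k=-\pi_k/\eta_k$ and $f(Y)=\sum_kf_k(y_k)$.

\begin{ass}\label{ass:org}
Each $f_k$ is $\sigma$-strongly convex on $Q$.
\end{ass}

Given $P$, the organization minimizes $f_k(y_k)+\sum_ip_i^{(k)}\|y_k-v_i\|$ over $Q$. We denote the matrix of minimizers by $R(P)$ and call it a \emph{best response}.

\subsection{Network manipulation algorithm}

Both groups minimize the potential
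\[
\Phi(Y,P)=f(Y)+\sum_{i=1}^N\left(\la p_i,g_i(Y)\ra+E_i^*(p_i)\right)
\]
in their own variables. The algorithm of \cite{MS} iterates $T(Y)=R(P(Y))$. In its inexact version, the two minimizations have errors of at most $\delta_1$ and $\delta_2$ in value. The reduced potential
\[
F(Y)=\min_P\Phi(Y,P)=f(Y)-\sum_iE_i(-g_i(Y))
\]
satisfies, by strong convexity of $\Phi(\cdot,P)$,
\begin{equation}\label{eq:descent}
F(T(Y))\le F(Y)-\tfrac\sigma2\|T(Y)-Y\|^2 .
\end{equation}
An \emph{equilibrium} is a fixed point of $T$, and an \emph{$\varepsilon$-equilibrium} is a state with $\|T(Y)-Y\|\le\varepsilon$. Every local minimizer $Y$ of $F$ is an equilibrium, since the convex function $\Phi(\cdot,P(Y))$ majorizes $F$ and agrees with it at $Y$.

\begin{dfn}
Fix $\lambda>0$ and a normalized smooth model $\bar E$ whose value, gradient and Hessian can be evaluated in time polynomial in the length of the argument and the number of required digits. An instance of $\mathrm{EQ}(\bar E,\lambda)$ consists of $t$ in unary and of rational $M$, $v_1,\ldots,v_N$, $\beta$, $\varepsilon$ and quadratic functions $f_k$, all in binary. Each agent has surplus $\beta\bar E(\cdot/\beta)$, and Assumption \ref{ass:org} holds with $\sigma=N/(\lambda\beta)$. The task is to find $X\in\Delta_n^K$ such that $M^tX$ is an $\varepsilon$-equilibrium.
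\end{dfn}

Instances with a smaller index are thus included in $\mathrm{EQ}(\bar E,\lambda)$.

\section{Deflated alternating minimization}\label{sec:alg}

In this section, $Q$ is any compact convex set, the payoffs need not be smooth, and the agents may follow different models. In particular, the results apply to the electoral model \cite{Nes} with Euclidean distances. We measure lengths in units of $\beta$ and the potential in units of $N\beta$. Then $E_i=\bar E_i$, $\sigma=1/\lambda$, and
\[
\Phi(Y,P)=f(Y)+\avg_i\left(\la p_i,g_i(Y)\ra+E_i^*(p_i)\right).
\]
Let $R(P,\Gamma)$ minimize $\Phi(\cdot,P)-\la\Gamma,\cdot\ra$ on $Q^K$, and write
\[
w_{ik}(Y)=\frac{y_k-v_i}{\|y_k-v_i\|}.
\]

\begin{lem}\label{lem:stab}
The maps $\nabla E_i$ and $p_i(\cdot)$ are $\frac12$-Lipschitz. Further, let $Y=R(P,\Gamma)$, $Y'=R(P',\Gamma')$, and $\varrho=\avg_i\|p_i-p_i'\|+\|\Gamma-\Gamma'\|$. Then
\begin{equation}\label{eq:stab}
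\|Y-Y'\|\le\lambda\varrho ,
\end{equation}
also if a fixed convex function is added to $f$. If no $v_i$ lies in $Q$, then
\begin{equation}\label{eq:dir}
\avg_i\,p_i^{(k)}\|w_{ik}(Y)-w_{ik}(Y')\|^2\le2\varrho\qquad\text{for all }k.
\end{equation}
\end{lem}

\begin{proof}
If the entries of $z$ sum to zero, then $\|z\|_1^2\ge2\|z\|^2$. Hence $E_i^*$ is $2$-strongly convex in the Euclidean norm, which gives the first assertion.

The objectives defining $Y$ and $Y'$ differ by a $\varrho$-Lipschitz function. Adding their strong convexity inequalities gives $\sigma\|Y-Y'\|^2\le\varrho\|Y-Y'\|$, and hence \eqref{eq:stab}.

Adding the two optimality conditions of organization $k$ gives
\[
\avg_i\,p_i^{(k)}\la w_{ik}(Y)-w_{ik}(Y'),y_k-y_k'\ra\le\varrho\|y_k-y_k'\|.
\]
The scalar product equals $\frac12(\|y_k-v_i\|+\|y_k'-v_i\|)\|w_{ik}(Y)-w_{ik}(Y')\|^2$. The triangle inequality now yields \eqref{eq:dir}.
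\end{proof}

This already settles weak coupling. We state the result in the original units.

\begin{prop}\label{prop:weak}
If $\lambda<2$, there is a unique equilibrium $Y^*$, and the inexact algorithm satisfies
\[
\|\tilde Y_\ell-Y^*\|\le\left(\frac\lambda2\right)^{\ell}\|\tilde Y_0-Y^*\|+\frac{\sqrt{\lambda\delta_1/\sigma}+\sqrt{2\delta_2/\sigma}}{1-\lambda/2}.
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:stab}, $T$ is a contraction with factor $\lambda/2$. An inexact choice matrix satisfies $\beta\sum_i\|\tilde p_i-p_i\|^2\le\delta_1$. It therefore displaces the best response by at most $\sigma^{-1}\sqrt{N\delta_1/\beta}=\sqrt{\lambda\delta_1/\sigma}$. The organizations' error adds at most $\sqrt{2\delta_2/\sigma}$. Sum the geometric series.
\end{proof}

\begin{remark}\label{rem:slow}
Place one logit agent at an end of a long segment $Q$. Let two organizations have cost $(s-c)^2/(2\lambda)$ at distance $s$ from the agent, with $c$ in the middle of the segment. The difference of their distances evolves by $u\mapsto\lambda\tanh(u/2)$. For $\lambda>2$ there are three equilibria. For $\lambda=2$ the map is $u-u^3/12+O(u^5)$, so an $\varepsilon$-equilibrium is reached only after $\Theta(\varepsilon^{-2/3})$ rounds. This is exponential in the number of digits.
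\end{remark}

For the rest of this section, let the models be smooth and suppose that
\begin{equation}\label{eq:gap}
2\le\lambda\le4,\qquad\gamma:=\frac1\lambda-\chi>0 .
\end{equation}
We fix the constants
\[
r=\frac1L\left(\frac{\gamma}{124}\right)^4,\qquad a=\frac{\gamma r}{100}.
\]
We may assume $\varepsilon\le a$ and that no $v_i$ lies in $Q$. Indeed, append a coordinate that equals $0$ on $Q$ and $\omega$ for all $v_i$. This changes each distance by at most $\omega$, and hence changes $T$ uniformly by $O(\sqrt\omega)$. Take $\omega$ to be a small multiple of $\varepsilon^2$.

An \emph{anchor} is a pair $(Y^-,Y^0)$ with $Y^0=T(Y^-)$ and $\|Y^0-Y^-\|\le a$. We call $Y^0$ its center. Given an anchor, put
\[
P^0=P(Y^-),\qquad H_i=\nabla^2E_i(-g_i(Y^-)),\qquad W_iZ=\left(\la w_{ik}(Y^0),z_k\ra\right)_{k=1}^K,
\]
and let $B=\avg_iW_i^TH_iW_i$. The rows of $W_i$ are orthonormal, and $\nu_1+\nu_2$ is a convex function of a symmetric matrix. Therefore
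\[
\nu_1(B)\le\tfrac12,\qquad\nu_2(B)\le\tfrac12(\nu_1+\nu_2)(B)\le\chi .
\]
Let $U$ be a leading unit eigenvector of $B$. Define
\[
s(Y)=\la U,Y-Y^0\ra,\qquad\|Z\|_*^2=\sigma\|Z\|^2+\la U,Z\ra^2,
\]
so that $\frac12\|Z\|\le\|Z\|_*\le2\|Z\|$. We shall work on the compact set
\[
\cN=\left\{R(P,\Gamma):\ \avg_i\|p_i-p_i^0\|\le r,\ \|\Gamma\|\le r\right\}.
\]
By \eqref{eq:stab}, its points are within $9r$ of $Y^-$. An ordinary ball would not do, because the directions $w_{ik}$ turn arbitrarily fast near an aspired state. On $\cN$ they are controlled by \eqref{eq:dir}.

\begin{lem}\label{lem:key}
Let $\bar H_i$ be any average of Hessians of $E_i$ at points within $9r$ of $-g_i(Y^-)$. Then, for all $Y,Y'\in\cN$,
\[
\avg_i\bar H_i[g_i(Y)-g_i(Y')]\le(1-\gamma)\|Y-Y'\|_*^2 .
\]
\end{lem}

\begin{proof}
Choice probabilities sum to one and decrease in the utilities of other alternatives. Thus $H_i$ has zero row sums and nonpositive off-diagonal entries, so $H_i\preceq2\diag(H_i)$. The $k$-th probability is a nonnegative function of $u^{(k)}$ with $L$-Lipschitz derivative. Consequently,
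\[
(H_i)_{kk}\le\sqrt{2L\,p_i^{0,(k)}} .
\]
Put $Z=Y-Y'$. By convexity of the norm, $g_i^{(k)}(Y)-g_i^{(k)}(Y')=\la\bar w_{ik},z_k\ra$ for some $\bar w_{ik}$ on the segment from $w_{ik}(Y)$ to $w_{ik}(Y')$. The numbers $b_{ik}=\|\bar w_{ik}-w_{ik}(Y^0)\|$ are at most $2$, and \eqref{eq:dir} gives $\avg_ip_i^{0,(k)}b_{ik}^2\le8r$. By the Cauchy--Schwarz inequality,
\begin{align*}
\avg_iH_i[g_i(Y)-g_i(Y')-W_iZ]&\le4\sqrt{2L}\sum_k\|z_k\|^2\avg_i\sqrt{p_i^{0,(k)}}\,b_{ik}\\
&\le16\sqrt{Lr}\,\|Z\|^2 .
\end{align*}
Since $\bar H_i\preceq H_i+9LrI$ and $B\preceq\frac12I$, the quantity to be estimated is at most
\[
B[Z]+\left(6(Lr)^{1/4}+16(Lr)^{1/2}+9Lr\right)\|Z\|^2\le B[Z]+\tfrac\gamma4\|Z\|^2 .
\]
Finally, $B[Z]\le\frac12\la U,Z\ra^2+(\sigma-\gamma)\|Z\|^2$. As $\gamma\le\sigma\le\frac12$, the assertion follows with $\frac\gamma4\|Z\|^2$ to spare.
\end{proof}

We now penalize the unstable coordinate. For $|\alpha|\le a$ let
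\begin{align*}
F_\alpha(Y)&=F(Y)+\tfrac12(s(Y)-\alpha)^2,\\
T_\alpha(Y)&=\arg\min_{Z\in Q^K}\left\{\Phi(Z,P(Y))+\tfrac12(s(Z)-\alpha)^2\right\}.
\end{align*}

\begin{lem}\label{lem:chart}
Starting from $Y^0$, the iterates of $T_\alpha$ stay in $\cN$ and converge with factor $1-\gamma$ in $\|\cdot\|_*$ to a fixed point $Y_\alpha$. This point minimizes $F_\alpha$ on $\cN$. With $\psi(\alpha)=F_\alpha(Y_\alpha)$ and $\tau=s(Y_\alpha)-\alpha$, we have
\begin{align}
F_\alpha(T_\alpha(Y))&\le\psi(\alpha)+\tfrac12\|Y-Y_\alpha\|_*^2&&(Y\in\cN),\label{eq:value}\\
\psi(\alpha')&\le\psi(\alpha)-\tau(\alpha'-\alpha)+\tfrac12(\alpha'-\alpha)^2&&(|\alpha'|\le a),\label{eq:semi}\\
\|T(Y_\alpha)-Y_\alpha\|&\le4|\tau|.\label{eq:res}
\end{align}
\end{lem}

\begin{proof}
Since $Y^0=T_0(Y^-)$, Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:crude}
\|T_\alpha(Y)-Y^0\|\le2\|Y-Y^-\|+4|\alpha|\le2\|Y-Y^0\|+6a .
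\end{equation}
The point $Z=T_\alpha(Y)$ satisfies $Z=R(P(Y),(\alpha-s(Z))U)$. Hence $Z\in\cN$ whenever $\|Y-Y^0\|\le r/4$. This applies to all points of
\[
\cN'=\{Y\in\cN:\|Y-Y^0\|_*\le r/8\}.
\]
Let $Y,Y'\in\cN'$ have images $Z,Z'$. The objective defining $T_\alpha$ is $1$-strongly convex in $\|\cdot\|_*$. With suitable averaged Hessians $\bar H_i$, this gives
\begin{align*}
\|Z-Z'\|_*^2&\le-\avg_i\la p_i(Y)-p_i(Y'),g_i(Z)-g_i(Z')\ra\\
&=\avg_i\la\bar H_i(g_i(Y)-g_i(Y')),g_i(Z)-g_i(Z')\ra\\
&\le(1-\gamma)\|Y-Y'\|_*\|Z-Z'\|_* .
\end{align*}
The last step uses Cauchy--Schwarz and Lemma \ref{lem:key} twice. Moreover, \eqref{eq:crude} gives $\|T_\alpha(Y^0)-Y^0\|_*\le12a\le\gamma r/8$. Thus $T_\alpha$ is a contraction of the compact set $\cN'$ into itself.

For $Y,Z\in\cN$, the difference $\Phi(Z,P(Y))-F(Z)$ is the average first-order Taylor remainder of the $E_i$ between $-g_i(Y)$ and $-g_i(Z)$. By Lemma \ref{lem:key},
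\[
0\le\Phi(Z,P(Y))-F(Z)\le\tfrac12\|Z-Y\|_*^2 .
\]
Taking $Y=Y_\alpha$ and using strong convexity yields $F_\alpha(Z)\ge F_\alpha(Y_\alpha)$. Taking $Z=Y_\alpha$ yields \eqref{eq:value}. Inequality \eqref{eq:semi} is just $\psi(\alpha')\le F_{\alpha'}(Y_\alpha)$. Finally, $Y_\alpha=R(P(Y_\alpha),-\tau U)$, so \eqref{eq:stab} gives \eqref{eq:res}.
\end{proof}

An interior local minimizer of $\psi$ therefore gives an equilibrium. A given anchor need not have one. The next lemma limits the number of essentially different anchors.

\begin{lem}\label{lem:pack}
A set of best responses with pairwise distances greater than $a/2$ has at most $(2K)^C$ elements, where $C$ depends only on $a$.
\end{lem}

\begin{proof}
By \eqref{eq:stab}, any two best responses are within distance $6$. By optimality, their values of $f$ then differ by at most $6$. Put $c=a^2/256$ and split the set into at most $1+6/c$ classes, on each of which $f$ varies by at most $c$.

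Let $\mathcal A$ be a subset of one class with at least two elements. Its smallest enclosing ball has a center $Z$ in the convex hull of $\mathcal A$ and a radius $\rho\le6$. Convexity gives $f(Z)\le f(Y)+c$ for all $Y\in\mathcal A$. At least half of the points $Y=R(P)$ in $\mathcal A$ satisfy $\|Y-Z\|>a/4$. For these,
\[
2c\le\tfrac\sigma2\|Y-Z\|^2\le\Phi(Z,P)-\Phi(Y,P)\le c+\avg_i\max_k\la w_{ik}(Z),z_k-y_k\ra .
\]
Each maximum is at most $6$, so it is at least $c/2$ for a fraction of at least $c/12$ of the agents. By double counting, one pair $(i,k)$ satisfies $\la w_{ik}(Z),z_k-y_k\ra\ge c/2$ for at least $c|\mathcal A|/(24K)$ points $Y$. Move $z_k$ by $-\frac c2w_{ik}(Z)$. These points then lie in a ball of squared radius $\rho^2-c^2/4$ around the new center.

After at most $144/c^2$ such reductions, a single point remains. Hence each class has at most $(24K/c)^{144/c^2}$ elements.
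\end{proof}

\begin{tcolorbox}
Start from any best response $Y$.
\begin{enumerate}
\item Iterate $T$ from $Y$ until a step has length at most $a$. This step is an anchor $(Y^-,Y^0)$.
\item If no stored center is within $a/2$ of $Y^0$, store the anchor and compute its points $Y_{-a}$ and $Y_a$. Let $Y$ be the one among $Y^0,Y_{-a},Y_a$ with the least value of $F$, and return to Step 1.
\item Otherwise, use $s$ and $\psi$ of such a stored anchor, and form the triple $-a<s(Y^0)<a$. Evaluate $\psi$ at the midpoint of the longer gap. If the value is below that of the middle point, make the new point the middle of a triple with its two neighbors. If not, let it replace the endpoint on its side. Repeat until the triple has length at most $\varepsilon/4$. Output $Y_\alpha$ for the middle point $\alpha$.
\end{enumerate}
\end{tcolorbox}

\begin{thm}\label{thm:alg}
Under \eqref{eq:gap}, this method finds an $\varepsilon$-equilibrium by solving at most $(2K)^C\log^2(2+1/\varepsilon)$ strongly convex subproblems. Here $C$ depends only on $\gamma$ and $L$.
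\end{thm}

\begin{proof}
Put $\iota=\varepsilon^2/2000$. By Lemma \ref{lem:chart}, $O(\gamma^{-1}\log(1/\varepsilon))$ subproblems give a point within $\iota$ of $Y_\alpha$ whose value of $F_\alpha$ lies in $[\psi(\alpha),\psi(\alpha)+\iota]$. We use these approximations throughout.

During Steps 1 and 2, $F$ never increases. Its values at best responses differ by at most $12$, and its minimizer is a best response. By \eqref{eq:descent}, Step 1 thus makes at most $96/a^2$ steps longer than $a$ in total. By Lemma \ref{lem:pack}, at most $(2K)^{C}$ anchors are stored before Step 3 begins.

Let $\hat Y$ be the new center at that moment, and consider the nearby stored anchor. The first components of the two anchors are within $5a/2$, so $\hat Y\in\cN$. Since $F\le F_{\pm a}$, the earlier execution of Step 2 guarantees
\[
\psi(s(\hat Y))\le F(\hat Y)\le\min\{\psi(-a),\psi(a)\}+\iota .
\]
Hence, throughout Step 3, the middle point $\alpha$ and either endpoint $\alpha'$ satisfy $\psi(\alpha)\le\psi(\alpha')+2\iota$.

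The ratio of the longer gap to the shorter one is initially at most $3$, and each update preserves this. Each update multiplies the total length by a factor in $[\frac12,\frac34]$. After $O(\log(1/\varepsilon))$ updates the method stops, with both gaps in $[\varepsilon/32,\varepsilon/4]$. Applying \eqref{eq:semi} to both endpoints gives
\begin{equation}\label{eq:final}
|\tau|\le\varepsilon/8+64\iota/\varepsilon\le\varepsilon/6 .
\end{equation}
By \eqref{eq:res}, $Y_\alpha$ is a $\frac23\varepsilon$-equilibrium. Since $T$ is $2$-Lipschitz, the remaining margin covers the approximation of $Y_\alpha$ and the appended coordinate.
\end{proof}

The number of subproblems is independent of $N$, $n$, $M$ and $t$. Our constant $C$ is very large, and we make no claim of practical efficiency.

\section{Complexity Analysis}

We first bound $\chi$, and then construct hard instances matching these bounds. The constant $8/3$ comes from the following inequality.

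\begin{lem}\label{lem:cut}
Let $H[x]=\sum_{k<m}c_{km}(x^{(k)}-x^{(m)})^2$ with $c_{km}\ge0$. Then $\nu_1(H)+\nu_2(H)$ is at most three times the maximum weight of a cut.
\end{lem}

\begin{proof}
Let $u_1,\ldots,u_K\in\R^2$ be the rows of a matrix formed by two leading orthonormal eigenvectors. Then
\[
\sum_ku_ku_k^T=I,\qquad\nu_1+\nu_2=\sum_{k<m}c_{km}\|u_k-u_m\|^2 .
\]
Choose a random set as follows. Each singleton $\{k\}$ has probability $\|u_k\|^2/3$, and each pair $\{k,m\}$ has probability $\det(u_k,u_m)^2/3$. These probabilities sum to one because $\sum_m\det(u_k,u_m)^2=\|u_k\|^2$.

Fix $k\ne m$ and put $b=\|u_k\|^2$, $b'=\|u_m\|^2$, $c=\la u_k,u_m\ra$. The probability $p$ that the set separates $k$ from $m$ satisfies $3p=2(b+b')-2(bb'-c^2)$. With $x=\sqrt{bb'}$ and $y=\sqrt{(1-b)(1-b')}$, this becomes
\[
3p-\|u_k-u_m\|^2=1-x^2-y^2+2c^2+2c .
\]
The Gram matrix of $u_k,u_m$ lies between $0$ and $I$, so $x,y\ge|c|$. Also $x+y\le1$ by Cauchy--Schwarz. Therefore $x^2+y^2\le c^2+(1-|c|)^2$, and the last display is at least $2|c|+2c\ge0$. The expected weight of the cut is thus at least $(\nu_1+\nu_2)/3$.
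\end{proof}

\begin{lem}\label{lem:chi}
Every smooth model has $\chi\le3/8$. Multinomial and nested logit have $\chi\le1/3$. If $K=2$, then $\chi\le1/4$.
\end{lem}

\begin{proof}
A normalized Hessian $H$ has the form in Lemma \ref{lem:cut} and satisfies $H[x]\le\|x\|_\infty^2$. Taking sign vectors shows that every cut has weight at most $1/4$. This proves the first bound. For $K=2$ we have $\nu_1\le1/2$ and $\nu_2=0$.

For multinomial logit, $H=\diag(p)-pp^T$. For nested logit, $H[x]$ is the sum of the between-nest and within-nest parts of the variance of $x$ under $p$, each multiplied by a factor of at most one. Hence $H\preceq\diag(p)-pp^T$ in both cases. With $u_k$ as above,
\[
\nu_1+\nu_2\le\sum_kp^{(k)}\|u_k\|^2-\Big\|\sum_kp^{(k)}u_k\Big\|^2 .
\]
For a fixed mean $\sum_kp^{(k)}u_k$, maximizing the right side is a linear program with three equality constraints. Some maximizer $\hat p$ has at most three nonzero entries. Its value is at most the trace of $\diag(\hat p)-\hat p\hat p^T$, which is $1-\|\hat p\|^2\le2/3$.
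\end{proof}

The hard instances use normalized models that are invariant under permutations of the alternatives. For these,
\begin{equation}\label{eq:sym}
\nabla\bar E(0)=e/K,\qquad H:=\nabla^2\bar E(0)=\nu\,(I-ee^T/K)
\end{equation}
with some $\nu$. Multinomial logit has $\nu=1/K$.

\begin{lem}\label{lem:mixed}
For $K=3$ there are normalized symmetric mixtures of three logit models with $\nu$ arbitrarily close to $3/8$.
\end{lem}

\begin{proof}
Subtract $D>0$ from the utility of one uniformly chosen alternative and add independent standard Gumbel errors. Up to a constant, the surplus is
\[
E(u)=\frac13\sum_{j=1}^3\ln\sum_{k=1}^3\exp\left(u^{(k)}-De_j^{(k)}\right).
\]
The $k$-th diagonal entry of its Hessian is $\frac13\sum_jp_{jk}(1-p_{jk})$, where $p_{jk}$ is the probability of $k$ in the $j$-th component. The log-odds of $k$ for $j=k$ are smaller by at least $D$ than those for $j\ne k$. Hence one of the three terms is at most $\exp(-D/2)$.

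Every nontrivial cut of a triangle isolates one vertex. Thus $\nabla^2E(u)[x]\le b\|x\|_\infty^2$ with $b=\frac43(\frac12+\exp(-D/2))$, and $\bar E(u)=bE(u/b)$ is normalized. As $D\to\infty$, the diagonal entries of $\nabla^2E(0)$ tend to $1/6$, while $b\to2/3$. Therefore $\nu\to\frac32\cdot\frac16\cdot\frac32=\frac38$.
\end{proof}

Next, we arrange for the quadratic part of the potential to vanish on a subspace that the first organization can observe completely.

\begin{dfn}
A \emph{flat configuration} of dimension $d$ for \eqref{eq:sym} and $\lambda$ consists of unit vectors $w_1,\ldots,w_N\in\R^2$, subspaces $\cV_k\subseteq\R^2$ with $\dim\cV_1=d$, and operators $S_k\succ\lambda^{-1}I$ on $\cV_k$, with the following property. For $\xi_k\in\cV_k$ put $\zeta=(\xi_2,\ldots,\xi_K)$ and $B[\xi]=\avg_iH[(\la w_i,\xi_k\ra)_k]$. Then
\[
\sum_kS_k[\xi_k]-B[\xi]=A[\zeta-J\xi_1]
\]
for some positive definite $A$ and some linear map $J$.
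\end{dfn}

\begin{lem}\label{lem:flat}
A flat configuration with $N=d$ exists if $K=2$, $d\in\{1,2\}$ and $\lambda>d/\nu$. It also exists if $K=3$, $d=2$ and $\lambda>1/\nu$.
\end{lem}

\begin{proof}
For $K=2$, take orthonormal $w_i$ spanning $\cV_1=\cV_2$, and $S_k=(\nu/d)I$. Then $B[\xi]=\frac\nu{2d}\|\xi_1-\xi_2\|^2$, and the required form is $\frac\nu{2d}\|\xi_1+\xi_2\|^2$.

For $K=3$, let $\la w_1,w_2\ra=\vartheta\in(0,1)$, $\cV_1=\R^2$, $\xi_2=\zeta_1w_1$ and $\xi_3=\zeta_2w_2$. Let $\xi_\pm$ be the coordinates of $\xi_1$ along the unit vectors parallel to $w_1\pm w_2$, and put $\zeta_\pm=(\zeta_1\pm\zeta_2)/\sqrt2$. Expanding gives
\[
B[\xi]=\frac\nu3\sum_\pm\left((1\pm\vartheta)\xi_\pm^2-(1\pm\vartheta)^{3/2}\xi_\pm\zeta_\pm+(1\mp\vartheta+\vartheta^2)\zeta_\pm^2\right).
\]
Set $b_-=(1-\vartheta)^3/12$ and $b_+=b_-+2\vartheta$. Choose
\[
S_2=S_3=\frac\nu3(1+\vartheta+\vartheta^2+b_-),\qquad
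S_1=\frac\nu3\diag\left(1\pm\vartheta+\frac{(1\pm\vartheta)^3}{4b_\pm}\right).
\]
The required form is
\[
\frac\nu3\sum_\pm b_\pm\left(\zeta_\pm+\frac{(1\pm\vartheta)^{3/2}}{2b_\pm}\xi_\pm\right)^2 .
\]
As $\vartheta\to1$, all eigenvalues of all $S_k$ tend to $\nu>1/\lambda$.
\end{proof}

On the flat subspace, an arbitrarily small change of one payoff determines the equilibria. We show that a quadratic payoff with auxiliary nonnegative variables can imitate any efficiently computable smooth function. The gate penalties, their reading as backpropagation, and the use of shifted grids are adapted from \cite{FGHS2}. We need the additional convexity property (i), so we give a full proof. Let $\Pi$ denote the projection onto $[0,1]^d$.

\begin{lem}\label{lem:circuit}
Let $d\le2$. Suppose that $\varphi:[0,1]^d\to\R$ has a $\frac1{100}$-Lipschitz gradient and that $\varphi$ and $\nabla\varphi$ can be evaluated in polynomial time. Let $h=2^{-m}\le\frac12$ and $\gamma>0$. In polynomial time one can compute $C,\theta_0>0$ and, for any rational $\theta\in(0,\theta_0]$, a quadratic function $q(\xi,z)$ such that, with $V(\xi)=\min_{z\ge0}q(\xi,z)$:
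\begin{itemize}
\item[(i)] $q+\frac\gamma2\|\xi\|^2$ is strongly convex with modulus $2^{-\poly}$;
\item[(ii)] $\|\nabla V(\xi)\|\le\theta(C+\|\xi\|)$ for all $\xi$;
\item[(iii)] $\|\nabla V(\xi)-\theta\nabla\varphi(\Pi\xi)\|\le3h\theta$ whenever $\|\xi-\Pi\xi\|\le h/2$.
\end{itemize}
\end{lem}

\begin{proof}
Consider circuits with gates $z_j=(\ell_j)_+$, $j=1,\ldots,G$, and output $\ell_{G+1}$, where $\ell_j$ is affine in $\xi,z_1,\ldots,z_{j-1}$. A \emph{relaxed gradient} at $\xi$ is obtained by the chain rule with a slope $s_j\in[0,1]$ at each gate. We require $s_j=1$ if the gate's input is at least $h^2/100$, and $s_j=0$ if it is at most $-h^2/100$.

\emph{Step 1: a circuit whose relaxed gradients are within $3h$ of $\xi+\nabla\varphi(\Pi\xi)$ for $\xi$ as in (iii).} For each point $c$ of the grid $h\mathbb Z^d\cap[0,1]^d$ put
\[
A_c(\xi)=\varphi(c)+\la\nabla\varphi(c),\xi-c\ra+\la c,\xi\ra-\tfrac12\|c\|^2,
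\]
with coefficients rounded in binary to accuracy $h^2/100$. For lattice points outside the cube, let $A_c$ be a negative constant of sufficiently large size $2^{\poly}$. Let $c_0$ be a grid point nearest to $\xi$. If $2h\le\|\xi-c\|_\infty\le3h$, then
\begin{equation}\label{eq:margin}
A_c(\xi)\le A_{c_0}(\xi)-h^2 .
\end{equation}
Indeed, for $c$ in the cube the last two terms of $A_c$ contribute at most $-2h^2+h^2/4$ to the difference. The terms with $\varphi$ contribute at most $0.34h^2$, and rounding at most $0.08h^2$.

For each of the $8^d$ cosets of $8h\mathbb Z^d$ in $h\mathbb Z^d$ we build a subcircuit. It computes the $\ell_\infty$-distance $D$ from $\xi$ to the coset by $O(m)$ reflections, each halving the range of a coordinate. If $D\le3h$, binary search finds the digits of the nearest coset point $c$, and all its comparisons have margin at least $h$. A Boolean circuit then computes the digits of the coefficients of $A_c$.

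We implement each comparison and each Boolean gate as $(u)_+-(u-1)_+$, scaled so that $u\le-1$ or $u\ge2$. Every digit $b$ then has relaxed gradient zero. The products needed for $A_c(\xi)$ are given by
\[
b\,\xi^{(l)}=\left(\xi^{(l)}+2-5(1-b)\right)_+-2b .
\]
From the result we subtract $C'(D-5h/2)_+$. Here $C'=2^{\poly}$ is so large that for $D\ge3h$ the output is below $A_{c_0}(\xi)-h^2$, whatever the digits are.

If $D\le2h$, the subcircuit has value $A_c(\xi)$ and relaxed gradient $\nabla A_c$. If $D>2h$, or if $c$ is outside the cube, its value is at most $A_{c_0}(\xi)-h^2$ by \eqref{eq:margin} and the choice of constants. Finally, take the maximum of all outputs using $\max\{u,u'\}=u'+(u-u')_+$. Any relaxed gradient is a convex combination of those of outputs within $64h^2/100$ of the maximum. It is therefore a convex combination of vectors $\nabla A_c$ with $c$ in the cube and $\|\xi-c\|_\infty\le2h$. Each of these is within $3h$ of $\xi+\nabla\varphi(\Pi\xi)$.

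\emph{Step 2: the quadratic function.} Introduce variables $z_j,z_j'\ge0$ and put
\[
q=\sum_{j=1}^G\delta^j\left(\tfrac12(z_j-z_j'-\ell_j)^2+z_jz_j'\right)+\theta\ell_{G+1}-\tfrac\theta2\|\xi\|^2 .
\]
The homogeneous quadratic part of the $j$-th bracket is at least $\frac14(z_j^2+z_j'^2)-2\hat\ell_j^2$, where $\hat\ell_j$ is the linear part of $\ell_j$. It involves only $\xi$ and earlier gates. Hence (i) holds for sufficiently small $\delta,\theta_0=2^{-\poly}$.

At the minimizer over $z,z'\ge0$, let $a_j$ be the derivative with respect to $z_j$ of all terms after the $j$-th. Optimality gives $z_j'=(-\ell_j)_+$ and $z_j=(\ell_j-a_j/\delta^j)_+$. The derivative of the $j$-th term with respect to $\ell_j$ is thus
\[
\delta^j\left((\ell_j)_+-(\ell_j-a_j/\delta^j)_+\right)=s_ja_j,\qquad s_j\in[0,1].
\]
Consequently,
\[
a_i=\theta\frac{\partial\ell_{G+1}}{\partial z_i}+\sum_{j>i}s_ja_j\frac{\partial\ell_j}{\partial z_i},\qquad
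\nabla V+\theta\xi=\theta\nabla_\xi\ell_{G+1}+\sum_js_ja_j\nabla_\xi\ell_j .
\]
This is the chain rule with slopes $s_j$, multiplied by $\theta$. It gives $|a_j|\le2^{\poly}\theta$ and (ii). For small $\theta_0$, forward induction shows that both $\ell_j$ and $\ell_j-a_j/\delta^j$ are within $h^2/200$ of the true gate input. The slopes therefore meet our requirement; if $a_j=0$, we choose $s_j$ accordingly. Thus $\nabla V/\theta+\xi$ is a relaxed gradient, and Step 1 gives (iii).
\end{proof}

We now build the market. Fix a flat configuration, and choose $\gamma\le1/100$ with $S_k\succeq(1/\lambda+3\gamma)I$ for all $k$. Use orthonormal coordinates in each $\cV_k$. Let $\cB$ be the box given by $\xi_1\in[0,1]^d$ and $\|\zeta\|_\infty\le3\|J\|+2$. Let $q$ be given by Lemma \ref{lem:circuit}.

Take any regular network and any horizon, with $n-3$ at least the number of auxiliary variables used below by one organization. Let $o$ be the centroid of the triangle with vertices $M^te_1,M^te_2,M^te_3$, and identify its direction plane isometrically with $\R^2$. Put $v_i=o-\rho w_i$, where $\rho=2^{-\poly}$ keeps these points inside the triangle. For small $\beta>0$, introduce coordinates for organization $k$ by
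\[
y_k=o+\beta^2\xi_k+\beta^4\Big(\xi_k^\perp+\sum_{j\ge4}z_{kj}(M^te_j-o)\Big),\qquad\xi_k\in\cV_k,\quad\xi_k^\perp\in\cV_k^\perp\subseteq\R^2 .
\]
Near $o$, the condition $y_k\in Q$ is exactly $z_k\ge0$. Let $q_k$ be the sum of the following terms:
\begin{itemize}
\item $\frac12S_k[\xi_k]$, and for $k=1$ also the function $q$;
\item $\frac12(u-l-z)^2+\frac12(l'-u-z')^2$ for each coordinate $u$ of $\xi_k$, where $[l,l']$ is its range in $\cB$ and $z,z'$ are two new auxiliary variables;
\item $\frac12\|\xi_k^\perp\|^2$ and half the square of each unused auxiliary variable.
\end{itemize}
Minimizing a term of the second kind over $z,z'\ge0$ gives $\frac12\dist^2(u,[l,l'])$. Define
\[
f_k(y_k)=N\beta^3q_k-\frac1K\sum_i\la w_i,y_k-o\ra .
\]
We first choose $\theta$ small and then $\beta$ small. The constants in $O(\cdot)$ below are at most $2^{\poly}$ and independent of $\beta$, so both numbers need only polynomially many bits. Rounding the coefficients of $f_k$, and the $v_i$ within the triangle, with error $O(\beta^{10})$ makes the instance rational and preserves all estimates.

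\begin{lem}\label{lem:embed}
This market has index at most $\lambda$. For coordinates of size $O(1)$,
\begin{equation}\label{eq:expand}
F(Y)=F_0+N\beta^3\Big(\sum_kq_k-\tfrac12B[\xi]+O(\beta)\Big),\qquad F_0=N(\rho-\beta\bar E(0)).
\end{equation}
For every $\beta^3$-equilibrium $Y$, the orthogonal projection $\hat\xi$ of $\beta^{-2}(y_1-o)$ onto $\cV_1$ satisfies
\begin{equation}\label{eq:kkt}
\|\hat\xi-\Pi\hat\xi\|\le h/2,\qquad\hat\xi-\Pi\hat\xi+\nabla V(\hat\xi)=O(\beta).
\end{equation}
\end{lem}

\begin{proof}
The function $q_k-\frac12(1/\lambda+\gamma)\|\xi_k\|^2$ is strongly convex with modulus $2^{-\poly}$. The auxiliary coordinates enter $y_k$ with an additional factor $\beta^2$. Hence $f_k$ has modulus at least $N(1/\lambda+\gamma/2)/\beta$ for small $\beta$. Expansion \eqref{eq:expand} follows from \eqref{eq:sym}, smoothness, and $\|y_k-v_i\|=\rho+\la w_i,y_k-o\ra+O(\beta^4)$.

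Let $Y$ be a $\beta^3$-equilibrium, and let $(\xi,\xi^\perp,z)$ be the coordinates of $Y^+=T(Y)$. Organization $k$ minimizes
\begin{equation}\label{eq:br}
q_k+\beta^{-3}\avg_i\left(p_i^{(k)}(Y)\|y_k-v_i\|-\tfrac1K\la w_i,y_k-o\ra\right).
\end{equation}
The second term has Lipschitz constant $O(1/\beta)$ in $\xi_k$ and $O(\beta)$ in the other coordinates. Strong convexity of $q_k$ first shows that all coordinates are $O(1/\beta)$. Thus $y_k^+=o+\beta^2\xi_k+O(\beta^3)$, and only the constraints $z_k\ge0$ can be active. It then shows that $(\xi_k^\perp,z_k)$ is within $O(\beta)$ of the minimizer of $q_k$ for fixed $\xi_k$.

Let $S=\diag(S_1,\ldots,S_K)$, and let $\Pi_{\cB}$ be the projection onto $\cB$. Optimality in $\xi$ reads
\begin{equation}\label{eq:opt}
S\xi+(\xi-\Pi_{\cB}\xi)+(\nabla V(\xi_1),0)+\Gamma=O(\beta),
\end{equation}
where the $k$-th block of $\Gamma$ is the projection onto $\cV_k$ of
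\[
\beta^{-1}\avg_i\left(\left(p_i^{(k)}(Y)-\tfrac1K\right)w_i+p_i^{(k)}(Y)\left(w_{ik}(Y^+)-w_i\right)\right).
\]
The probabilities are $1/(2\beta)$-Lipschitz in $Y$, so $\|\Gamma\|\le(\frac12+O(\beta))\|\xi\|+O(\beta)$. Take the scalar product of \eqref{eq:opt} with $\xi$ and use Lemma \ref{lem:circuit}(ii). For small $\theta$ and $\beta$, this gives $\|\xi\|\le4(1+\operatorname{diam}\cB)$. Taylor expansion of the probabilities now yields $\Gamma=-B\xi+O(\beta)$. Hence
\begin{equation}\label{eq:limit}
\nabla\Psi(\xi)+(\nabla V(\xi_1),0)=O(\beta),\qquad\Psi(\xi)=\tfrac12A[\zeta-J\xi_1]+\tfrac12\dist^2(\xi,\cB).
\end{equation}
Since $\Psi$ is convex and $\Psi(0)=0$, we have $\Psi(\xi)\le\la\nabla\Psi(\xi),\xi\ra$. The right side is as small as we wish by the choice of $\theta$ and $\beta$. Therefore $\xi_1$ is within $h/4$ of the cube, and $\zeta$ lies strictly inside its box. Add $J^T$ times the $\zeta$-block of \eqref{eq:limit} to its $\xi_1$-block. The terms with $A$ cancel, leaving $\xi_1-\Pi\xi_1+\nabla V(\xi_1)=O(\beta)$. Finally, $\hat\xi=\xi_1+O(\beta)$, and $\nabla V$ is $2^{\poly}$-Lipschitz.
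\end{proof}

We use two results of Fearnley, Goldberg, Hollender and Savani \cite{FGHS1}. First, $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Second, the following problem is CLS-hard. We are given efficiently evaluable circuits for a function $\varphi$ on $[0,1]^2$ and its gradient, a Lipschitz constant for both, and $\varepsilon'>0$ in binary, with the promise that these data are correct. The task is to find an \emph{$\varepsilon'$-KKT point}, that is, a point where $-\nabla\varphi$ is within $\varepsilon'$ of the normal cone of the square.

\begin{thm}\label{thm:main}
Consider the following classes of models and thresholds:
\begin{center}
\begin{tabular}{l|c}
class & $\lambda^*$\\ \hline
all smooth discrete choice models & $8/3$\\
multinomial and nested logit & $3$\\
smooth models with $K=2$ & $4$
\end{tabular}
\end{center}
For every fixed $\lambda>0$ the following hold.
\begin{itemize}
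\item[(a)] If $\lambda<\lambda^*$, then $\mathrm{EQ}(\bar E,\lambda)$ is solvable in polynomial time for every $\bar E$ in the class. For multinomial logit, $K$ may be part of the input.
\item[(b)] If $\lambda>\lambda^*$, then $\mathrm{EQ}(\bar E,\lambda)$ is CLS-complete for some $\bar E$ in the class, already with $N=2$ and $K\le3$.
\item[(c)] If $\lambda<2$, the equilibrium is unique. If $\lambda>2$, it is NP-hard to decide whether there is more than one equilibrium, and NP-hard to compute $\min\Phi$ to an accuracy given in binary. One logit agent and two organizations suffice.
\end{itemize}
The reductions work on any given regular network whose number of nodes exceeds a polynomial in the size of the encoded problem, and for any given horizon.
\end{thm}

\begin{proof}
(a) We may assume $\lambda\ge2$. Lemma \ref{lem:chi} gives \eqref{eq:gap}, so Theorem \ref{thm:alg} applies with accuracy $\varepsilon/\beta$. For multinomial logit, $L$ is independent of $K$.

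It remains to account for finite precision. Each subproblem is a convex program in $X\in\Delta_n^K$ with Lipschitz constant $2^{\poly}$. The ellipsoid method \cite{GLS} solves it in polynomial time to any accuracy $2^{-\poly}$ in value, and hence in $Y$. The same accuracy is available for $P$ and $F$. Since all distances are at least $\omega$, we can also diagonalize a matrix that close to $B$.

The error in $B$ is absorbed by the spare $\gamma/4$ in Lemma \ref{lem:key}. An error in the center only shifts $\alpha$. The map $T_\alpha$ is $2$-Lipschitz everywhere and contracts on $\cN'$, so errors in its iteration sum geometrically. The estimates that use the tests against $a$ and $a/2$ tolerate a small relative change of these numbers. Errors in values add up over polynomially many steps and are absorbed by the margin in \eqref{eq:final}. Thus polynomially many bits suffice.

(b) For membership in PLS, take a fine grid of starting distributions, a rounded value of $F$ as the cost, and a rounded best response as the neighbor. By \eqref{eq:descent}, every local optimum is an $\varepsilon$-equilibrium. For membership in PPAD, consider $P\mapsto P(R(P))$ on $\Delta_K^N$. This map is Lipschitz and computable to any required accuracy in polynomial time, so finding an approximate fixed point is in PPAD \cite{Pap}. By \eqref{eq:stab}, it yields an $\varepsilon$-equilibrium.

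For hardness, use the model of Lemma \ref{lem:mixed}, logit with $K=3$, or logit with $K=2$, respectively. In each case, Lemma \ref{lem:flat} provides a flat configuration of dimension two. Given a KKT instance, scale $\varphi$ and $\varepsilon'$ so that $\nabla\varphi$ is $\frac1{100}$-Lipschitz. Choose $h\le\varepsilon'/4$ and build the market above. By \eqref{eq:kkt} and Lemma \ref{lem:circuit}(iii), any $\beta^3$-equilibrium satisfies
\[
\left\|\nabla\varphi(\Pi\hat\xi)+\theta^{-1}(\hat\xi-\Pi\hat\xi)\right\|\le3h+O(\beta)\le\varepsilon' .
\]
The vector $\hat\xi-\Pi\hat\xi$ is normal to the square at $\Pi\hat\xi$. Hence $\Pi\hat\xi$ is an $\varepsilon'$-KKT point.

(c) Uniqueness is Proposition \ref{prop:weak}. For $\lambda>2$, use the flat configuration with $K=2$, $N=d=1$ and $S_1=S_2=\frac12$. Given a Boolean formula in $l$ variables, number its assignments $0,\ldots,2^l-1$ and put
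\[
\varphi(u)=c\Big(u-3\sum_{j\text{ satisfying}}b(2^lu-j)\Big).
\]
Here $b(u)=16u^2(1-u)^2$ on $[0,1]$ and $b=0$ elsewhere, and $c=2^{-\poly}$ makes $\varphi'$ $\frac1{100}$-Lipschitz. Build the market with $h\le c/100$. For fixed $\xi_1\in[-h/2,1+h/2]$, the function $\sum_kq_k-\frac12B[\xi]$ in \eqref{eq:expand} is strongly convex in the other coordinates. Its minimum is $\bar V(\xi_1)=V(\xi_1)+\frac12\dist^2(\xi_1,[0,1])$, and
\begin{equation}\label{eq:slope}
\left|\bar V'(u)-(u-\Pi u)-\theta\varphi'(\Pi u)\right|\le3h\theta .
\end{equation}

Suppose the formula is satisfiable. Then $\bar V'$ is negative at $-h/2$, positive at $0$, negative at some $u_0\in(0,1)$, and positive at $1$, always with margin $2^{-\poly}$. On each of $[-h/2,0]$ and $[u_0,1]$, the minimum of $\bar V$ is thus below both endpoint values by $2^{-\poly}$. Minimize $F$ with $\xi_1$ in either interval and the other coordinates within distance one of their minimizer. By \eqref{eq:expand}, none of these added restrictions is active for small $\beta$. We obtain two local minimizers of $F$, hence two equilibria. Since $\min\varphi\le-2c$, integrating \eqref{eq:slope} also gives
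\[
\min F\le F_0+\beta^3(V(0)-\theta c).
\]

Suppose the formula is unsatisfiable. Then $\varphi'=c$, and \eqref{eq:kkt} gives $-2\theta c\le\xi_1\le-\theta c/2$ at every equilibrium. The variable $z$ in the term $\frac12(\xi_1-z)^2$ is then zero, since the derivative of \eqref{eq:br} with respect to it is positive. This term therefore adds one to the curvature in $\xi_1$. Along the segment between two equilibria $Y,Y'$, the functions $f_1,f_2$ consequently have moduli at least $1.4/\beta$ and $0.4/\beta$. Adding the optimality inequalities and using the bound $1/(4\beta)$ on the logistic slope gives
\[
1.4\|y_1-y_1'\|^2+0.4\|y_2-y_2'\|^2\le\tfrac14\left(\|y_1-y_1'\|+\|y_2-y_2'\|\right)^2 .
\]
Since $1/1.4+1/0.4<4$, this forces $Y=Y'$. The unique equilibrium minimizes $F$. For small $\theta$ and $\beta$, \eqref{eq:expand} and \eqref{eq:slope} give
\[
\min F\ge F_0+\beta^3(V(0)-\theta c/2).
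\]
Both $F_0$ and $V(0)$ can be approximated in polynomial time, so both hardness claims follow.
\end{proof}

We close by reading Theorem \ref{thm:main} in terms of the three components of the model.
\begin{itemize}
\item[] {\bf Interaction network.} The condition number and the horizon appear in none of the thresholds. The upper bounds hold on all networks, and the lower bounds hold even for permutation matrices. Conditioning matters when states are converted to starting distributions, through $\|X-X^*\|\le\sigma_{\min}(M)^{-t}\|Y-Y^*\|$.
\item[] {\bf Agents.} The size of the agents' errors alone guarantees uniqueness up to $\lambda=2$. Tractability also depends on how agents substitute between organizations. Over all smooth models, the worst case is approached by agents who overlook one of three organizations at random and compare the other two.
\item[] {\bf Organizations.} As organizations become more flexible, a first unstable direction makes the best equilibrium hard to find. A second one makes every equilibrium hard to find. Going from two organizations to three lowers the second threshold, and further entry does not lower it again.
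\end{itemize}
The lower bounds concern accuracy given in binary. For equilibria this is necessary: by \eqref{eq:descent}, for fixed $\lambda$ the original algorithm always meets an $\varepsilon$-equilibrium within $O(1+\beta^2/\varepsilon^2)$ rounds.

\end{document}
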